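\documentclass[twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algpseudocode,algorithm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\subjectto}{subject~to}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\conv}{conv}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\def\bc{{\mathbf c}}
\def\bd{{\mathbf d}}
\def\bu{{\mathbf u}}
\def\bv{{\mathbf v}}
\def\s{{\mathbf s}}
\def\w{{\mathbf w}}
\def\x{{\mathbf x}}
\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\one{{\mathbf 1}}
\def\bth{{\bm\theta}}
\def\E{{\mathbb E}}
\def\cB{{\mathcal B}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cV{{\mathcal V}}
\def\cX{{\mathcal X}}

\begin{document}
\title{Smoothed Linear Convergence of Randomized Block Frank-Wolfe over Large Products of 0/1 Polytopes}
\author{Claude}
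\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized block Frank-Wolfe (RB-FW) owes its low iteration cost to calling a linear oracle on only a fraction $\alpha$ of the blocks. Its error decays as $\mathcal O(1/t)$, and with line search, zigzagging rules out a better worst-case rate on polytopes. This work shows that subsampling removes zigzagging from large, randomly perturbed programs. The objective is smooth and convex, its linear term has independent entries of bounded density, and the feasible set is a product of $N$ polytopes with 0/1 vertices. Fix a failure probability, and let $\kappa$ be the block dimension times the ratio of total block curvature to noise level. If $\alpha$ is below an inverse polynomial in $\kappa$, then RB-FW with exact line search, started at an oracle vertex, converges linearly. It attains accuracy $\varepsilon$ relative to the curvature in $\mathcal O(\alpha^{-1}[\log N+\mathrm{poly}(\kappa)\log(1/\varepsilon)])$ iterations. No away steps, strong convexity, or geometric condition numbers are involved, and the admissible fraction does not shrink with $N$. The threshold proved is of order $\kappa^{-20}$. It improves to order $\kappa^{-2}$ if line search is preceded by unit steps and $N$ is at least of order $\kappa^4$. A restriction on $\alpha$ is necessary: in the same model, the error can fail to be $o(1/t)$ both for classical Frank-Wolfe and for $\alpha=27/\kappa$. The results are specialized to electric vehicle charging with random private costs, and to structural support vector machines with perturbed losses.
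\end{abstract}

\section{Introduction}\label{sec:intro}
The Frank-Wolfe (FW) algorithm~\cite{fw} replaces projections with linear minimization, which makes it attractive for structured constraint sets in signal processing and machine learning~\cite{jaggi}. When the constraints separate into $N$ blocks, an iteration can be made cheaper still by updating one random block~\cite{bcfw}, or $B$ random blocks in parallel~\cite{wang}. Zhang, Wang, Romero, and Giannakis~\cite{zwrg} equipped this randomized block (RB)-FW scheme with feasible step sizes for every $B$. They proved an $\mathcal O(1/t)$ rate for convex programs, also under line search, and applied the scheme to electric vehicle (EV) charging~\cite{ev} and structural support vector machines (SVMs). Their tests show clear gains from increasing $B$, and from keeping the steps large when $B$ is small.

In these analyses, subsampling lowers the cost per iteration while the rate remains that of FW. The obstacle to a better rate is classical. If the solution lies inside a proper face of a polytope, a vertex outside that face loses its weight so slowly that line-search FW converges sublinearly~\cite{canon,wolfe}. Away and pairwise steps restore linear convergence under strong convexity~\cite{guelat,lj15}, and block versions are studied in~\cite{osokin,bomze}. These methods store active vertices, and their rates involve geometric constants such as the pyramidal width. Under strong-convexity-type conditions, predetermined steps give faster but still sublinear rates~\cite{bach,wirth,harks}; see~\cite{hdgeom} for a smoothed analysis of full FW dynamics. If the blocks are intervals and $B=1$, line-search RB-FW is coordinate descent, whose linear convergence is known for structured objectives~\cite{luotseng}. That argument does not extend to general blocks, inside which FW steps can zigzag.

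This paper shows that on large smoothed instances, subsampling changes the rate from sublinear to linear. The model follows smoothed analysis~\cite{st,bv}. The 0/1 polytopes and the smooth convex part of the objective are arbitrary, while the linear part has independent entries of bounded density. All constants are polynomial in one parameter $\Lambda$, which combines curvature, noise level, block dimension, and failure probability. Three results are established, with $\alpha:=B/N$.
(i) If $\alpha\le1/(16\Lambda^2)$, then $\mathcal O(\log N)$ passes bring the expected error per block down to $\mathcal O(\Lambda^2/N^2)$, in units of the curvature.
(ii) Thereafter, the error decays by a constant factor every $\mathcal O(\Lambda^5)$ passes. This holds for plain line search if $\alpha\le\Lambda^{-20}$. It holds in the whole range of (i) if $N\ge\Lambda^4$ and the first $3\log N$ passes use unit steps.
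(iii) In the same model, classical FW can be sublinear with probability close to one, however large $N$ is.
The exponents and constants are not optimized, so the bounds describe the large-$N$ regime and are not meant as numerical predictions.

The closest precedent for (i) is the analysis of dual coordinate ascent with almost smooth losses in~\cite{sdca}, which also counts near-ties. Large numbers of blocks are exploited in a different way in~\cite{bonnans,dubois}, where they shrink relaxation gaps and the rates are sublinear. The proofs below borrow the isolation lemma~\cite{mvv,bv}, leave-one-out stability~\cite{be}, and Wolfe's zigzag argument~\cite{wolfe}. That generic linear terms yield quadratic growth and strict complementarity is known in qualitative form~\cite{bdl}. The main new step is to show that the few blocks which are fractional at the solution retain no wrong vertex, even though the iterates depend on the very perturbation being exploited. The dependence is handled by counting transcripts, a device familiar from adaptive data analysis~\cite{dwork}.

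Section~\ref{sec:pre} describes the algorithm and the model. Section~\ref{sec:fast} analyzes the initial phase, and Section~\ref{sec:linear} establishes linear convergence. Lower bounds are derived in Section~\ref{sec:fw}, and two applications are treated in Section~\ref{sec:app}. Section~\ref{sec:concl} closes the paper.

As for notation, boldface letters are column vectors, calligraphic letters are sets, and $\log$ is the natural logarithm. The segment joining $\bu$ and $\bv$ is $[\bu,\bv]$, and $\nabla_n$ is the gradient with respect to block $n$. For a vector with blocks $\z_n$, let $\|\z\|:=\sum_n\|\z_n\|_\infty$. The dual norm is $\|\z\|_*=\max_n\|\z_n\|_1$.

\section{Preliminaries}\label{sec:pre}
Given nonempty sets $\cV_n\subseteq\{0,1\}^p$, consider the program
\begin{align}\label{eq:problem}
\minimize_{\x}\quad & f(\x):=\varphi(\x)+\bc^\top\x\\
\subjectto\quad & \x_n\in\cX_n:=\conv(\cV_n),\quad n=1,\ldots,N\nonumber
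\end{align}
with feasible set $\cX$. Simplices, matroid and matching polytopes, and marginal polytopes of graphical models are all admissible blocks. Let $\x^*$ be a minimizer, and $h(\x):=f(\x)-f(\x^*)$.

The linear oracle $\s_n(\x)$ returns the lexicographically first minimizer of $\langle\nabla_nf(\x),\bv\rangle$ over $\bv\in\cV_n$. For a batch $\cB$ of blocks, $\bd_\cB(\x)$ has blocks $\s_n(\x)-\x_n$ for $n\in\cB$, and is zero elsewhere. RB-FW is listed as Algorithm~\ref{alg:rbfw}. A \emph{pass} consists of $1/\alpha$ iterations. \emph{Line search} selects the largest minimizer of $f(\x^t+\gamma\bd_{\cB_t}(\x^t))$ over $\gamma\in[0,1]$. Two step-size rules will be studied:
\begin{align*}
(\text{S1}):~~&\text{line search for all } t\ge0;\\
(\text{S2}):~~&\gamma_t=1\text{ for } t<T_u:=\lceil3\alpha^{-1}\log N\rceil,\\
&\text{and line search afterwards.}
\end{align*}

\begin{algorithm}[t]
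\caption{Randomized Block Frank-Wolfe~\cite{wang,zwrg}}\label{alg:rbfw}
\begin{algorithmic}[1]
\State Initialize $\x^0\in\cX$
\For{$t=0,1,\ldots$}
\State Draw a uniformly random set $\cB_t$ of $B$ blocks
\State Query $\s_n(\x^t)$ for $n\in\cB_t$
\State Set $\x^{t+1}=\x^t+\gamma_t\bd_{\cB_t}(\x^t)$
\EndFor
\end{algorithmic}
\end{algorithm}

The batches are independent of each other and of $\bc$. The following assumptions are in force throughout.

\smallskip\noindent\textbf{(as1)} The deterministic function $\varphi$ is convex and differentiable on $\mathbb R^{pN}$, and for some $C>0$ and all $\x,\z$,
\begin{equation}\label{eq:smooth}
\varphi(\x+\z)\le\varphi(\x)+\langle\nabla\varphi(\x),\z\rangle+\frac{C}{2N}\|\z\|^2.
\end{equation}

\noindent\textbf{(as2)} The entries $c_{ni}$ of $\bc$ are independent, and have densities bounded by $1/\sigma$.

\smallskip\noindent\textbf{(as3)} Either $\x^0_n=\s_n(\bar\x)$ for all $n$ and a deterministic $\bar\x\in\cX$, or $\x^0$ is a deterministic vertex whose block gaps, defined in~\eqref{eq:gr}, are almost surely at most $C$.

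\smallskip
Under (as1), each block has curvature at most $C/N$, so $C$ bounds the total block curvature used in~\cite{bcfw}. For twice differentiable convex $\varphi$, it suffices to check~\eqref{eq:smooth} on single blocks, by the Cauchy--Schwarz inequality for the Hessian. In the applications of Section~\ref{sec:app}, $C$ does not grow with $N$. Given a failure probability $\beta\in(0,1)$, define
\begin{equation}\label{eq:Lambda}
\boxed{\kappa:=\max\{1,\,pC/\sigma\},\qquad\Lambda:=100\kappa/\beta.}
\end{equation}
Dividing $f$ by $C$ changes neither $\kappa$ nor the iterates. Hence, the remainder of this section, the lemmas and their definitions, and the proofs take $C=1$. The densities are then bounded by $\kappa/p$. It is also convenient to rescale the error as $H(\x):=Nh(\x)$.

Progress is governed by the block gaps and step lengths
\begin{align}\label{eq:gr}
g_n(\x)&:=\langle\nabla_nf(\x),\x_n-\s_n(\x)\rangle\ge0,\\
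r_n(\x)&:=\|\s_n(\x)-\x_n\|_\infty\le1.\nonumber
\end{align}
Their sums over $\cB$ are denoted by $G_\cB$ and $R_\cB$, and their sums over all blocks by $g(\x)$ and $R(\x)$. The duality gap $g(\x)$ is at least $h(\x)$ by convexity. From~\eqref{eq:smooth},
\begin{equation}\label{eq:descent}
f(\x+\gamma\bd_\cB)\le f(\x)-\gamma G_\cB+\gamma^2R_\cB^2/(2N).
\end{equation}
Two given blocks are both sampled with probability at most $\alpha^2$, whence
\begin{equation}\label{eq:moments}
\E[G_\cB]=\alpha g(\x),\qquad\E[R_\cB^2]\le\alpha^2R(\x)^2+\alpha R(\x).
\end{equation}

The function $\varphi(\cdot)-\langle\nabla\varphi(\y),\cdot\rangle$ is minimized at $\y$. Applying~\eqref{eq:smooth} to it at $\x$ and optimizing over $\z$ yields the standard bound
\begin{equation}\label{eq:coco}
f(\x)\ge f(\y)+\langle\nabla f(\y),\x-\y\rangle+\tfrac N2\|\bm\Delta\|_*^2
\end{equation}
where $\bm\Delta:=\nabla\varphi(\x)-\nabla\varphi(\y)$. Exchanging $\x$ with $\y$ and adding gives
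\begin{equation}\label{eq:lip}
N\|\bm\Delta\|_*^2\le\langle\bm\Delta,\x-\y\rangle,\qquad\|\bm\Delta\|_*\le\|\x-\y\|/N.
\end{equation}

The following \emph{stability property} will be used repeatedly. If a block cost vector moves by $\delta$ in the $\ell_1$-norm, the cost difference between any two points of $[0,1]^p$ moves by at most $\delta$. The same is therefore true of the difference between two order statistics of the vertex costs, or between the minima over two sets of vertices.

By~\eqref{eq:lip}, block gradients vary by at most one over $\cX$. Since $\x_n^t$ is a convex combination of $\x_n^0$ and earlier oracle outputs, (as3) implies
\begin{equation}\label{eq:gapbound}
h(\x^0)\le g(\x^0)\le N,\qquad g_n(\x^t)\le2\quad\forall n,t.
\end{equation}

Finally, let $\bth^*:=\nabla f(\x^*)$, and define the \emph{reduced cost} $e_n(\y):=\langle\bth_n^*,\y-\x_n^*\rangle$, which is nonnegative on $\cX_n$. Inequality~\eqref{eq:coco} becomes
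\begin{equation}\label{eq:split}
h(\x)\ge\sum_ne_n(\x_n)+\frac N2\|\nabla f(\x)-\bth^*\|_*^2.
\end{equation}
In particular, $\bth^*$ is the same for all minimizers. A vertex with zero reduced cost is called \emph{optimal}. The \emph{margin} $m_n$ is the second smallest of the numbers $\{e_n(\bv)\}_{\bv\in\cV_n}$, counted with multiplicity, and is infinite if $|\cV_n|=1$. Blocks in $\cT:=\{n:m_n=0\}$ are called \emph{tied}. If $n\notin\cT$, then $\x_n^*$ is the only optimal vertex. Any $\x_n\in\cX_n$ places weight at least $\|\x_n-\x_n^*\|_\infty$ on the other vertices, so
\begin{equation}\label{eq:sharp}
\|\x_n-\x_n^*\|_\infty\le e_n(\x_n)/m_n,\qquad n\notin\cT.
\end{equation}

\section{The Initial Phase of RB-FW}\label{sec:fast}
Worst-case analysis charges curvature to every sampled block. However, a block with a sizable margin stops moving once it reaches its optimal vertex and the gradient is accurate. The first lemma shows that few margins are small.

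\begin{lemma}[Few near-ties]\label{lem:ties}
With probability at least $1-13\kappa/\Lambda$, it holds that
\begin{equation}\label{eq:ties}
|\{n:m_n\le\tau\}|\le\Lambda(N\tau+1),\qquad\forall\tau\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Deferred to part~\ref{app:ties} of the Appendix.
\end{proof}

Thus, at most $\Lambda$ blocks are tied, however large $N$ is. The curvature term of an iteration can now be bounded in terms of the current error.

\begin{lemma}\label{lem:step}
Let~\eqref{eq:ties} hold and $\alpha\le1/(16\Lambda^2)$. For $\x\in\cX$ with $H:=H(\x)$, and for every $\gamma\in[0,1]$,
\begin{align}
R(\x)&\le2\Lambda\sqrt H+\Lambda\label{eq:R}\\
\E_\cB[H(\x+\gamma\bd_\cB)]&\le H-\alpha\gamma Ng(\x)\nonumber\\
&\quad+\alpha\gamma^2(H/2+2\Lambda^2).\label{eq:step}
\end{align}
\end{lemma}
\begin{proof}
Set $\tau:=\sqrt{2H}/N$, so that $\|\nabla f(\x)-\bth^*\|_*\le\tau$ by~\eqref{eq:split}. If $m_n>\tau$, stability gives $\s_n(\x)=\x_n^*$. By~\eqref{eq:split} and~\eqref{eq:sharp}, these blocks contribute at most $\sqrt{H/2}$ to $R:=R(\x)$. The others number at most $\Lambda(\sqrt{2H}+1)$, which proves~\eqref{eq:R}. It follows that
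\[
\frac{\alpha R^2}2\le\frac H4+\frac1{16},\qquad\frac R2\le\frac H4+\Lambda^2+\frac\Lambda2.
\]
Inserting these bounds into~\eqref{eq:descent} and~\eqref{eq:moments} yields~\eqref{eq:step}.
\end{proof}

\begin{theorem}[Initial phase]\label{thm:fast}
Assume (as1)--(as3) and $\alpha\le1/(16\Lambda^2)$. Let each $\gamma_t$ either equal one or be found by line search. With probability at least $1-\beta$ over $\bc$,
\begin{equation}\label{eq:fast}
\E[h(\x^t)\,|\,\bc]\le CN\Big(1-\frac\alpha2\Big)^t+\frac{4C\Lambda^2}N,\quad\forall t\ge0.
\end{equation}
More precisely, \eqref{eq:fast} holds whenever~\eqref{eq:ties} does.
\end{theorem}
\begin{proof}
Line search does at least as well as the unit step. Thus, \eqref{eq:step} with $\gamma=1$ and $Ng\ge H$ gives, conditionally on $\bc$,
\[
\E[H(\x^{t+1})]\le(1-\alpha/2)\,\E[H(\x^t)]+2\alpha\Lambda^2.
\]
Unrolling this recursion from $H(\x^0)\le N^2$ proves~\eqref{eq:fast}.
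\end{proof}

For comparison, (as1) bounds the expected set curvature in~\cite{zwrg} by $\alpha^2NC$. The leading term of the resulting guarantee in~\cite[Corollary~1]{zwrg} is $2NC/t$ for every $B$. With $\Lambda$ fixed, that guarantee needs of order $N^2$ iterations to reach the level that~\eqref{eq:fast} attains after $\mathcal O(\alpha^{-1}\log N)$.

\section{Linear Convergence of RB-FW}\label{sec:linear}
Below the level in~\eqref{eq:fast}, the tied blocks determine the rate. This section describes their geometry, identifies iterates from which the error contracts, and shows that RB-FW reaches such an iterate.

\subsection{Contraction at clean iterates}
Call $\bc$ \emph{regular} if~\eqref{eq:ties} holds along with the following properties.

\smallskip\noindent\textbf{(p1)} $\|\x-\x^*\|_\infty^2\le\Lambda H(\x)$ for all $\x\in\cX$.

\smallskip\noindent\textbf{(p2)} $m_n\ge1/(\Lambda N)$ for all $n\notin\cT$.

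\smallskip\noindent\textbf{(p3)} Each $n\in\cT$ has exactly two optimal vertices $\bu_n$ and $\bv_n$, and its other vertices have reduced cost above $2\Lambda^{-2}$. Moreover, $\x_n^*=(1-\zeta_n)\bu_n+\zeta_n\bv_n$ with $\Lambda^{-1}\le\zeta_n\le1-\Lambda^{-1}$.

\begin{lemma}\label{lem:regular}
If $N\ge\Lambda^2$, then $\bc$ is regular with probability at least $1-24\kappa/\Lambda$.
\end{lemma}
\begin{proof}
Deferred to part~\ref{app:regular} of the Appendix.
\end{proof}

For regular $\bc$, call $\x\in\cX$ \emph{close} if $h(\x)\le N/(2\Lambda^4)$. At a close point, \eqref{eq:split} and (p3) give
\begin{equation}\label{eq:close}
\|\nabla f(\x)-\bth^*\|_*\le\Lambda^{-2},\quad\s_n(\x)\in\{\bu_n,\bv_n\}~~\forall n\in\cT.
\end{equation}
Call $\x$ \emph{clean} if it is close and $\x_n\in[\bu_n,\bv_n]$ for every $n\in\cT$. Untied blocks of a clean point may still carry wrong vertices.

\begin{lemma}[Contraction]\label{lem:contract}
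Let $\bc$ be regular and $\alpha\le1/(16\Lambda^2)$. If $\x^+$ results from a line-search iteration at a clean $\x$, then $\x^+$ is clean, and
\begin{equation}\label{eq:contract}
\E_\cB[H(\x^+)]\le\Big(1-\frac{\alpha}{128\Lambda^5}\Big)H(\x).
\end{equation}
\end{lemma}
\begin{proof}
Line search does not increase $h$, so~\eqref{eq:close} shows that $\x^+$ is clean. Write $H:=H(\x)$, $\Gamma:=Ng(\x)\ge H$, and $D:=H-\E_\cB[H(\x^+)]$. By~\eqref{eq:step}, $D\ge\alpha(\gamma\Gamma/2-2\gamma^2\Lambda^2)$ for all $\gamma\in[0,1]$. Choosing $\gamma=\min\{1,\Gamma/(8\Lambda^2)\}$ leads to
\begin{equation}\label{eq:D}
D\ge\frac\alpha4\min\Big\{\Gamma,\frac{\Gamma^2}{8\Lambda^2}\Big\}.
\end{equation}
If $H\ge1/(8\Lambda^2)$, then $D\ge\alpha H/(256\Lambda^4)$, which suffices.

Suppose next that $0<H<1/(8\Lambda^2)$. Then $\|\nabla f(\x)-\bth^*\|_*\le1/(2\Lambda N)$. For $n\notin\cT$, (p2) gives $\s_n(\x)=\x_n^*$, and~\eqref{eq:sharp} gives
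\begin{equation}\label{eq:untied}
g_n(\x)\ge\frac{r_n(\x)}{2\Lambda N},\qquad\sum_{n\notin\cT}r_n(\x)\le\Lambda H.
\end{equation}
For $n\in\cT$, write $\x_n-\x_n^*=a_n(\bv_n-\bu_n)$, where $|a_n|\le\sqrt{\Lambda H}$ by (p1). By (p3), the point $\x_n-\mathrm{sign}(a_n)(\bv_n-\bu_n)/\Lambda$ lies in $\cX_n$. Hence, $\langle\nabla_nf(\x),\x_n-\x_n^*\rangle\le\Lambda|a_n|g_n(\x)$. With $\Gamma_0:=N\sum_{n\notin\cT}g_n(\x)$, convexity yields
\[
H\le N\langle\nabla f(\x),\x-\x^*\rangle\le\Gamma_0+\Lambda^{3/2}\sqrt H\,\Gamma.
\]
If $\Gamma_0<H/2$, then $\Gamma^2\ge H/(4\Lambda^3)$, and~\eqref{eq:D} implies~\eqref{eq:contract}.

If $\Gamma_0\ge H/2$, consider batches that avoid $\cT$. For these, \eqref{eq:untied} gives $R_\cB^2/(2N)\le\Lambda^2HG_\cB\le G_\cB/2$, so the unit step lowers $f$ by at least $G_\cB/2$. A given untied block belongs to such a batch with probability at least $\alpha(1-\alpha\Lambda)\ge\alpha/2$. Since other batches do not increase $f$, one obtains $D\ge\alpha\Gamma_0/4\ge\alpha H/8$.
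\end{proof}

\subsection{Reaching a clean iterate}
A unit step erases the entire history of the sampled blocks, whereas a shorter step erases none of it. Under (S2), it therefore suffices that each tied block take its last unit step at a close iterate. Under (S1), line search itself must supply the unit steps. When $\alpha$ is small, it is likely to do so whenever a sampled block switches between vertices of clearly different cost. A tied block can then retain a wrong vertex only through a second, unrelated near-tie along the trajectory, and such a coincidence is rare.

\begin{lemma}[Cleaning]\label{lem:clean}
Suppose that one of the following holds:
\begin{subequations}\label{eq:cond}
\begin{align}
&\text{rule (S1) is used, and }\alpha\le\Lambda^{-20};\label{eq:conda}\\
&\text{rule (S2) is used, }\alpha\le1/(16\Lambda^2),\text{ and }N\ge\Lambda^4.\label{eq:condb}
\end{align}
\end{subequations}
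Let $T:=\lceil4\alpha^{-1}\log N\rceil$. The probability that $\bc$ is regular but $\x^T$ is not clean is at most $14\kappa/\Lambda$.
\end{lemma}
\begin{proof}
Deferred to parts~\ref{app:S2} and~\ref{app:S1} of the Appendix.
\end{proof}

\begin{theorem}[Linear convergence]\label{thm:linear}
Assume (as1)--(as3), and either~\eqref{eq:conda} or~\eqref{eq:condb}. With probability at least $1-\beta$ over $\bc$ and the batches, the iterates of Algorithm~\ref{alg:rbfw} satisfy
\begin{equation}\label{eq:linear}
\boxed{h(\x^t)\le\frac{C\Lambda^3}{N}\exp\Big(-\frac{\alpha(t-T)}{128\Lambda^5}\Big)}
\end{equation}
simultaneously for all $t\ge T=\lceil4\alpha^{-1}\log N\rceil$.
\end{theorem}
\begin{proof}
Since $N\ge1/\alpha$, both conditions imply $\alpha\le1/(16\Lambda^2)$ and $N\ge\Lambda^4$. Fix a regular $\bc$. Theorem~\ref{thm:fast} gives $\E[H(\x^T)]\le1+4\Lambda^2\le5\Lambda^2$. Let $\chi$ indicate that $\x^T$ is clean. Both rules use line search from iteration $T$ on, so by Lemma~\ref{lem:contract},
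\[
Z_t:=\chi\,H(\x^t)\Big(1-\frac\alpha{128\Lambda^5}\Big)^{-(t-T)},\qquad t\ge T
\]
is a nonnegative supermartingale. Its maximal inequality yields $\Pr(\sup_tZ_t>\Lambda^3)\le5/\Lambda$. Together with Lemmas~\ref{lem:regular} and~\ref{lem:clean}, this shows that~\eqref{eq:linear} fails with probability at most $43\kappa/\Lambda<\beta$.
\end{proof}

\begin{corollary}\label{cor:complexity}
On the event in Theorem~\ref{thm:linear}, for every $\varepsilon\in(0,C/N]$ one has $h(\x^t)\le\varepsilon$ and $g(\x^t)\le\varepsilon+\sqrt{2CN\varepsilon}$ whenever
\[
t\ge1+\frac NB\Big(4\log N+128\Lambda^5\log\frac{C\Lambda^3}{N\varepsilon}\Big).
\]
\end{corollary}
\begin{proof}
The first claim restates~\eqref{eq:linear}. For the second, note that $g(\x)\le\sum_ne_n(\x_n)+N\|\nabla f(\x)-\bth^*\|_*$, and apply~\eqref{eq:split}.
\end{proof}

\begin{remark}
Up to rounding, the bound on the total number $Bt$ of oracle calls is the same for all admissible $B$. For fixed $\kappa$ and $\beta$, the admissible range extends to a constant fraction of $N$, where $\mathcal O(\log N+\log(C/\varepsilon))$ parallel iterations suffice. Neither step-size rule uses $C$ or $\sigma$, which only limit the choice of~$B$.
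\end{remark}

\section{Sublinear Convergence of Classical FW}\label{sec:fw}
The perturbation alone does not account for Theorem~\ref{thm:linear}. This section shows that FW still zigzags under (as1)--(as3), and that the threshold on $\alpha$ must decay at least as fast as $1/\kappa$. Both facts rest on a version of Wolfe's argument~\cite{wolfe}.

\begin{lemma}\label{lem:zigzag}
Let $\x^*$ minimize $q(\x):=a(\one^\top\x-b)^2+\bc^\top\x$ over a unit cube, where $a>0$. Suppose that $\one^\top\x^*$ is not an integer, and that at every vertex the oracle returns an $\s$ with $\langle\nabla q(\x^*),\s-\x^*\rangle>0$. Then line-search FW started at any vertex satisfies $\limsup_{t\to\infty}t\,[q(\x^t)-q(\x^*)]>0$.
\end{lemma}
\begin{proof}
Deferred to part~\ref{app:zigzag} of the Appendix.
\end{proof}

\begin{theorem}\label{thm:lower}
For either rule (S1) or (S2) and any initial vertex, $\limsup_{t\to\infty}t\,h(\x^t)>0$ holds in each of the following settings, which satisfy (as1) and (as2).
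\begin{enumerate}
\item[(a)] For every $\kappa\ge4$ and $N\ge8$, on an instance with parameter $\kappa$ and $B=N$, with probability at least $1-4/\kappa-3/\sqrt N$.
\item[(b)] For every $N$, on an instance with $\kappa=27N$ and $B=1$, so that $\alpha=27/\kappa$, with probability one.
\end{enumerate}
\end{theorem}
\begin{proof}
Under both rules, line search begins at a vertex.

For (a), take $\cX_n=[0,1]$, $\varphi(\x)=(\one^\top\x-N/2)^2/(2N)$, and $c_n$ uniform on $[-1/(2\kappa),1/(2\kappa)]$. Put $y_n:=N/2-Nc_n$, so that $\nabla_nf(\x)=(\one^\top\x-y_n)/N$. Almost surely, the $y_n$ are distinct and none is an integer. At a vertex with $j$ ones, the oracle returns a vertex with $K_j:=|\{n:y_n>j\}|$ ones. The sequence $K_j$ is nonincreasing, with $K_0=N$ and $K_N=0$.

Suppose that $|K_j-j|\ge2$ for all $j$, and let $k$ be the first index with $K_k<k$. Then $K_{k-1}\ge k+1$ and $K_k\le k-2$, so the $k$-th largest $y_n$ equals some $y^*\in(k-1,k)$. Ordering the blocks by decreasing $y_n$, the minimizer has $k-1$ ones, followed by $y^*-k+1$, and then zeros. Every vertex with zero total reduced cost has $k-1$ or $k$ ones, and no $K_j$ takes these values. Thus, Lemma~\ref{lem:zigzag} applies.

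It remains to bound the probability that $K_j=i$ for some $j$ and some $i\in\{j-1,j,j+1\}$. This requires $|j-N/2|<N/(2\kappa)$, and hence $i\in[N/4,3N/4]$. For such $j$, $K_j$ is binomial with mean $N/2-\kappa(j-N/2)$. Stirling's formula and Pinsker's inequality give
\[
\Pr(K_j=i)\le N^{-1/2}\exp\big(-2(i-\E[K_j])^2/N\big).
\]
Here, $i-\E[K_j]=(\kappa+1)(j-N/2)+(i-j)$. For each of the three values of $i-j$, comparison with an integral bounds the sum over $j$ by $N^{-1/2}(1+\sqrt{\pi N/2}/\kappa)$. This proves (a).

For (b), take $\cX_n=[0,1]^3$, $\varphi(\x)=\sum_n(\one^\top\x_n-3/2)^2/(18N)$, and $c_{ni}$ uniform on $(-1/(18N),1/(18N))$. Then $C=1$ and $\kappa=27N$. Order the entries of a block so that $c_{n1}<c_{n2}<c_{n3}$. Its minimizer is $(1,\,1/2-9Nc_{n2},\,0)$. At any vertex the oracle returns $\mathbf 0$ or $\one$, both of which have positive reduced cost. Since $f$ is separable and $B=1$, line search runs classical FW on each block, with at most $t$ steps by iteration $t$. The claim follows from Lemma~\ref{lem:zigzag} and the monotonicity of line search.
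\end{proof}

Fix $\kappa$ large and $\beta$ small, and let $N$ grow in part (a). With probability close to one, the same instance is then solved linearly when a small constant fraction of the blocks is updated, and sublinearly when all of them are.

\section{Applications}\label{sec:app}
Perturbed versions of both applications in~\cite{zwrg} fit~\eqref{eq:problem} with $\kappa$ independent of $N$.

\subsection{Coordination of EV charging}
Consider $N$ vehicles and $p$ time slots. Vehicle $n$ draws power $P_n\x_n$, where $P_n\le P$ is its rating and $\x_n\in[0,1]^p$ vanishes while it is unplugged. If its energy demand equals a whole number of slots at full power, its feasible set is a 0/1 polytope. Let $\y_0$ be the base load, and let $\bc_n$ hold the owner's private cost of charging in each slot. The objective is
\[
f(\x)=\frac1N\Big\|\y_0+\sum_nP_n\x_n\Big\|_2^2+\sum_n\bc_n^\top\x_n
\]
where the factor $1/N$ keeps the price due to the fleet bounded as it grows. Then (as1) holds with $C=2pP^2$. If the private costs obey (as2), Theorems~\ref{thm:fast} and~\ref{thm:linear} apply with $\kappa=\max\{1,2p^2P^2/\sigma\}$, for arbitrary base loads and availability windows. The oracle remains a sorting step. The case $\bc=\mathbf 0$ tested in~\cite{zwrg} is not covered.

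\subsection{Structural SVMs}
Encode the outputs for example $n$ by vectors $\bv\in\cV_n$, such as the unary and pairwise indicators of a label sequence. Suppose that the features $\bm\Phi_n\bv$ and the loss $\mathbf l_n^\top\bv$ are linear in this encoding, and let $\bar\bv_n$ be the true output. With regularization weight $\lambda$, the dual objective of~\cite{bcfw} multiplied by $N$ reads
\[
f(\x)=\frac1{2\lambda N}\Big\|\sum_n\bm\Phi_n(\bar\bv_n-\x_n)\Big\|_2^2-\sum_n\mathbf l_n^\top\x_n.
\]
If $\|\bm\Phi_n\z\|_2\le\varrho\|\z\|_\infty$ for all $n$ and $\z$, then (as1) holds with $C=\varrho^2/\lambda$. Adding independent noise of density at most $1/\sigma$ to the entries of $\mathbf l_n$ ensures (as2), and leaves the structure of loss-augmented decoding unchanged. Hence, $\kappa=\max\{1,p\varrho^2/(\lambda\sigma)\}$. It involves the encoding length $p$, but neither the feature dimension nor the possibly exponential number of outputs. The weights $\w^t:=(\lambda N)^{-1}\sum_n\bm\Phi_n(\bar\bv_n-\x_n^t)$ satisfy $\|\w^t-\w^*\|_2^2\le2h(\x^t)/(\lambda N)$. Under Theorem~\ref{thm:linear}, they too converge linearly to the solution $\w^*$ of the perturbed problem.

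\section{Concluding Summary}\label{sec:concl}
On smooth convex programs over many 0/1 blocks with a random linear term, RB-FW converges linearly with high probability once the sampled fraction is small enough. The rate depends on a single ratio of curvature to noise, and the iteration bound scales as $1/B$ throughout the admissible range. Classical FW can remain sublinear on the same instances. Two questions are left open. One is the exact threshold on $\alpha$, which for plain line search lies between orders $\kappa^{-20}$ and $\kappa^{-1}$. The other is whether random features can replace the random linear term.

\appendix

\subsection{Proof of Lemma~\ref{lem:ties}}\label{app:ties}
For a set $\cS$ of blocks, let $\x^\cS$ minimize $f$ over $\cX$ with the blocks in $\cS$ frozen at fixed vertices. By~\eqref{eq:coco}, $\nabla\varphi(\x^\cS)$ is the same for all such minimizers, and it does not depend on $\{\bc_n\}_{n\in\cS}$. Put $\bm\Delta:=\nabla\varphi(\x^*)-\nabla\varphi(\x^\cS)$. For $n\notin\cS$, optimality of both points gives $\langle\bm\Delta_n,\x_n^*-\x_n^\cS\rangle\le0$. Hence, \eqref{eq:lip} yields $N\|\bm\Delta\|_*^2\le|\cS|\,\|\bm\Delta\|_*$, that is,
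\begin{equation}\label{eq:loo}
\|\bth_n^*-\bc_n-\nabla_n\varphi(\x^\cS)\|_1\le|\cS|/N,\qquad\forall n.
\end{equation}

Now fix $\z\in\mathbb R^p$, and suppose that the two cheapest vertices of $\cV_n$ under $\bc_n+\z$ are within $\tau$ in cost. They differ in some entry $i$, so the minima over $\{v_i=0\}$ and $\{v_i=1\}$ are within $\tau$. Given the other entries, this confines $c_{ni}$ to an interval of length $2\tau$. A union bound over $i$ shows that the event has probability at most $2\kappa\tau$.

Let $\nu_j:=|\{n:m_n\le j/N\}|$ for integers $j\ge1$. If $|\cS|=j$ and $m_n\le j/N$ for all $n\in\cS$, then by~\eqref{eq:loo} the preceding event occurs for each $n\in\cS$, with $\z=\nabla_n\varphi(\x^\cS)$ and $\tau=2j/N$. These $j$ events are independent given the costs outside $\cS$. Therefore,
\[
\E\binom{\nu_j}{j}\le\binom Nj\Big(\frac{4\kappa j}N\Big)^j\le(4e\kappa)^j.
\]
Since $\nu_j>\Lambda j$ implies $\binom{\nu_j}j\ge\Lambda^j$, this happens for some $j$ with probability at most $\sum_{j\ge1}(4e\kappa/\Lambda)^j\le13\kappa/\Lambda$. Taking $j=\lfloor N\tau\rfloor+1$ gives~\eqref{eq:ties}.

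\subsection{An auxiliary bound on double ties}\label{app:double}
A \emph{form} is a triple $(i,j,\epsilon)$ with $i\ne j$ in $\{1,\ldots,p\}$ and $\epsilon\in\{-1,0,1\}$. It is written as the function $\ell(\bv):=v_i+\epsilon v_j$. There are at most $3p^2$ forms. Each splits $\cV_n$ into at most three \emph{classes} according to its value. Let $M_\ell(\bth)$ be the difference between the two smallest class minima of $\langle\bth,\cdot\rangle$, with $M_\ell=\infty$ if there is only one class. By stability, $M_\ell$ is 1-Lipschitz in the $\ell_1$-norm.

Call $\ell$ \emph{flat} for block $n$ if two optimal vertices $\bu,\bv$ satisfy $u_j\ne v_j$ and $\ell(\bu)=\ell(\bv)$. For distinct optimal $\bu,\bv$ and any $\y\in\cX_n$,
\begin{equation}\label{eq:flat}
\ell(\y)=\ell(\bu)\text{ for all flat }\ell~~\Longrightarrow~~\y\in[\bu,\bv].
\end{equation}
Indeed, fix $j$ with $u_j\ne v_j$. For each $i\ne j$, the choice $\epsilon=-(v_i-u_i)/(v_j-u_j)$ gives a flat form. These $p-1$ equations define the line through $\bu$ and $\bv$, and $y_j\in[0,1]$ restricts $\y$ to the segment.

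Given $n$ and $\ell$, change variables to $\xi:=c_{ni}$ and $\omega:=c_{nj}-\epsilon c_{ni}$, so that
\begin{equation}\label{eq:xi}
c_{ni}v_i+c_{nj}v_j=\xi\,\ell(\bv)+\omega\,v_j.
\end{equation}
A quantity is \emph{free of $\xi$} if it is a function of $\omega$ and of the entries of $\bc$ other than $c_{ni}$ and $c_{nj}$.

\begin{lemma}\label{lem:double}
If $\z\in\mathbb R^p$ is free of $\xi$, then for every $\tau>0$,
\[
\Pr\big(\ell\text{ is flat for }n,~M_\ell(\bc_n+\z)\le\tau\big)\le\frac{30\kappa^2\tau}{Np^2}.
\]
\end{lemma}
\begin{proof}
Condition on the other entries of $\bc$. The change of variables has unit Jacobian, so $(\xi,\omega)$ has density at most $(\kappa/p)^2$. Under the cost $\bc_n+\nabla_n\varphi(\x^{\{n\}})$, the minimum over vertices with $\ell(\bv)=b$ and $v_j=k$ equals $a_{b,k}+\xi b+\omega k$, where $a_{b,k}$ is a constant. If $\ell$ is flat, then for some $b$ the two minima for $k=0,1$ coincide under $\bth_n^*$. By~\eqref{eq:loo}, $|\omega-a_{b,0}+a_{b,1}|\le1/N$. Thus, $\omega$ lies in a fixed set of measure at most $6/N$.

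For fixed $\omega$, the minimum over class $b$ under $\bc_n+\z$ equals $a'_b+\xi b$ for a constant $a'_b$. Classes $b\ne b'$ are within $\tau$ only if $\xi$ lies in an interval of length $2\tau/|b-b'|$. These lengths sum to at most $5\tau$. The event therefore has area at most $30\tau/N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
Entries that are constant on $\cV_n$ can be ignored. For any other entry $(n,i)$, define
\[
\psi(z):=\min\{f(\x):\x\in\cX,~x_{ni}=z\},\qquad z\in[0,1].
\]
This function is convex and continuous, and is minimized at $z^*:=x_{ni}^*$. It equals $\psi_0(z)+c_{ni}z$, where $\psi_0$ does not depend on $c_{ni}$. Derivatives are taken from the right, except at $z=1$.

\emph{Property (p1).} Let $\mu$ be the law of $-\psi_0'(U)$ for $U$ uniform on $(0,1)$, and put $\eta:=2/(\Lambda N)$. The union of all open intervals $I$ with $\mu(I)>|I|/\eta$ has measure at most $2\eta$. This is the Hardy--Littlewood inequality: any compact subset of the union is covered by finitely many such intervals, with each point in at most two. Except with probability $pN\cdot2\eta\kappa/p=4\kappa/\Lambda$, every $c_{ni}$ avoids the corresponding union. In that case, $\mu(J)\le|J|/\eta$ for all closed intervals $J$ containing $c_{ni}$.

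For $z^*<z<1$, the map $-\psi_0'$ sends $(z^*,z]$ into $[c_{ni}-\psi'(z),c_{ni}]$. Hence, $\psi'(z)\ge\eta(z-z^*)$. Integrating, and arguing symmetrically for $z<z^*$, gives $\psi(z)-\psi(z^*)\ge(z-z^*)^2/(\Lambda N)$. This is (p1).

\emph{Property (p2).} Except with probability $4\kappa/\Lambda$, all entries satisfy
\begin{equation}\label{eq:ends}
\min\{|\psi'(0)|,|\psi'(1)|\}>1/(\Lambda N)
\end{equation}
because each $c_{ni}$ need only avoid two intervals of length $2/(\Lambda N)$. If $x_{ni}^*\in\{0,1\}$, convexity then gives $h(\x)\ge|x_{ni}-x_{ni}^*|/(\Lambda N)$ on $\cX$. Differentiating at $\x^*$ toward a vertex $\bv$ of block $n$ yields $e_n(\bv)\ge|v_i-x_{ni}^*|/(\Lambda N)$. Thus, $m_n\ge1/(\Lambda N)$ whenever $\x_n^*$ is a vertex. This proves (p2), and shows that $\x_n^*$ is not a vertex for $n\in\cT$.

\emph{Property (p3).} Apply Lemma~\ref{lem:double} with $\z=\nabla_n\varphi(\x^{\{n\}})$ and $\tau=3\Lambda^{-2}$, and sum over blocks and forms. By~\eqref{eq:loo} and $N\ge\Lambda^2$, all flat forms satisfy $M_\ell(\bth_n^*)>2\Lambda^{-2}$, except with probability $270\kappa^2/\Lambda^2\le3\kappa/\Lambda$. Let $n\in\cT$ have distinct optimal vertices $\bu,\bv$. By~\eqref{eq:flat}, any third vertex lies in a different class than $\bu$ for some flat form. Its reduced cost thus exceeds $2\Lambda^{-2}$. Consequently, $\x_n^*=(1-\zeta)\bu+\zeta\bv$ with $\zeta\in(0,1)$.

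By symmetry between $\bu$ and $\bv$, it remains to show $\zeta\ge1/\Lambda$. Choose $i$ with $u_i\ne v_i$, and assume $u_i=0$; the case $u_i=1$ uses $\psi'(1)$ in the same way. Let $\x'$ attain $\psi(0)$, and put $\bth':=\nabla f(\x')$. Replacing $\x_n^*$ with $\bu$ raises $f$ by at most $\zeta^2/(2N)$. Hence, $h(\x')\le\zeta^2/(2N)$, and $\|\bth'-\bth^*\|_*\le\zeta/N$ by~\eqref{eq:split}. For $\w\in\cV_n$ with $w_i=0$, optimality of $\x'$ gives $\langle\bth_n',\w-\x_n'\rangle\ge0$. For $w_i=1$,
\[
\langle\bth_n',\w-\x_n'\rangle\ge\langle\bth_n',\w-\bu\rangle\ge-\zeta/N.
\]
The other blocks of $\x'$ minimize $\langle\bth',\cdot\rangle$ over their polytopes. Convexity therefore yields $f(\x)\ge\psi(0)-x_{ni}\zeta/N$ on $\cX$, so $\psi'(0)\ge-\zeta/N$. Also, $\psi'(0)\le0$ because $z^*=\zeta>0$. Now~\eqref{eq:ends} gives $\zeta>1/\Lambda$.

Together with Lemma~\ref{lem:ties}, the failure probabilities sum to at most $(13+4+4+3)\kappa/\Lambda$.

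\subsection{Proof of Lemma~\ref{lem:clean} for rule (S2)}\label{app:S2}
Fix a regular $\bc$, and let $\pi_t$ be the probability that $\x^t$ is not close. Theorem~\ref{thm:fast}, Markov's inequality, and $N\ge\Lambda^4$ give
\[
\pi_t\le2\Lambda^4(1-\alpha/2)^t+8\Lambda^{-2}.
\]
Moreover, $(1-\alpha/2)^{T_u}\le N^{-3/2}\le\Lambda^{-6}$, so $\pi_{T_u}\le10\Lambda^{-2}$.

Let $n\in\cT$. By~\eqref{eq:close}, $\x_n^{T_u}\in\{\bu_n,\bv_n\}$ if the last update of block $n$ before $T_u$ occurs at a close iterate. That update occurs at time $t$ with probability $\alpha(1-\alpha)^{T_u-1-t}$, independently of $\x^t$. Since
\[
\sum_{t<T_u}\alpha(1-\alpha)^{T_u-1-t}(1-\alpha/2)^t\le2(1-\alpha/2)^{T_u}
\]
block $n$ fails with probability at most $(1-\alpha)^{T_u}+12\Lambda^{-2}\le13\Lambda^{-2}$. As $|\cT|\le\Lambda$, the iterate $\x^{T_u}$ is clean except with probability $14/\Lambda$. Lemma~\ref{lem:contract} preserves cleanliness until $T\ge T_u$.

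\subsection{Proof of Lemma~\ref{lem:clean} for rule (S1)}\label{app:S1}
Set $\tau:=\Lambda^{-12}$, and
\[
T_0:=\lceil5\alpha^{-1}\log\Lambda\rceil,\qquad T_1:=T_0+\lceil2\alpha^{-1}\log\Lambda\rceil.
\]
Then $\alpha T_1\le8\log\Lambda$, and $T_1\le T$ because $N\ge\Lambda^{20}$. Steps 1--3 exclude unlikely events, and Step 4 shows that $\x^{T_1}$ is otherwise clean. In Steps 1 and 2, $\bc$ is fixed and regular.

\emph{Step 1: Closeness and sampling.} Using $\gamma=1$ and $R_\cB\le B$ in~\eqref{eq:descent} gives $\E[h(\x^{t+1})]\le(1-\alpha)\E[h(\x^t)]+\alpha^2N/2$. Hence, $\E[h(\x^{T_0})]\le N(\Lambda^{-5}+\alpha/2)$. By Markov's inequality and monotonicity, all iterates from $T_0$ on are close, except with probability $3/\Lambda$. Every tied block is sampled at some $t\in[T_0,T_1)$, except with probability $\Lambda(1-\alpha)^{T_1-T_0}\le1/\Lambda$.

\emph{Step 2: Clear switches take unit steps.} Except with probability $6/\Lambda$, the following holds for all $t<T_1$:
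\begin{equation}\label{eq:unit}
n\in\cT\cap\cB_t\text{ and }g_n(\x^t)>\tau~~\Longrightarrow~~\gamma_t=1.
\end{equation}
To see this, note from~\eqref{eq:lip} that the derivative of the line-search objective at $\gamma=1$ is at most $-G_\cB+R_\cB^2/N$. Thus, $\gamma_t<1$ requires $R_\cB^2>NG_\cB$.

Fix $\x=\x^t$ with $g_n(\x)>\tau$, and condition on $n\in\cB$. The rest of the batch is a uniform subset with inclusion probability $\alpha':=(B-1)/(N-1)\le\alpha$. The conditional mean $\bar G$ of $G_\cB$ is at least $\alpha'g(\x)$. Its conditional variance is at most $2\bar G$, by~\eqref{eq:gapbound} and the negative correlation of inclusions. By~\eqref{eq:R} and $H\le Ng$, one has $\alpha'R(\x)\le1/2+2\Lambda\sqrt{\alpha N\bar G}$. Arguing as in~\eqref{eq:moments} and using $\alpha N\ge1$,
\[
\E[R_\cB^2]\le\big(3/2+\alpha'R(\x)\big)^2\le8\alpha N(1+\Lambda^2\bar G).
\]
If $\bar G\le\Lambda^3$, then $G_\cB>\tau$ and Markov's inequality give
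\[
\Pr(R_\cB^2>NG_\cB)\le16\alpha\Lambda^5/\tau\le16\Lambda^{-3}.
\]
If $\bar G>\Lambda^3$, the same probability is at most
\begin{align*}
&\Pr(G_\cB<\bar G/2)+\Pr(R_\cB^2>N\bar G/2)\\
&\qquad\le8/\bar G+32\alpha\Lambda^2\le16\Lambda^{-3}
\end{align*}
by the inequalities of Chebyshev and Markov. Summing over tied blocks and iterations, \eqref{eq:unit} fails with probability at most $\Lambda\cdot\alpha T_1\cdot16\Lambda^{-3}\le6/\Lambda$, since $\Lambda\ge100$.

\emph{Step 3: No second near-tie.} Here the batches are fixed and $\bc$ is random. Fix a block $n$ and a form $\ell$, and let $t_1<\cdots<t_k$ be the iterations before $T_0$ at which $n$ is sampled. A \emph{script} is a sequence of classes $(b_0,\ldots,b_{r-1})$ with $1\le r\le k$. Its \emph{scripted run} follows Algorithm~\ref{alg:rbfw} up to iterate $t_r$, with two changes.
\begin{enumerate}
\item The oracle of block $n$ is restricted to class $b_0$ at initialization, and to class $b_q$ at iteration $t_q$ for $1\le q<r$. If $\x^0$ is deterministic, $b_0$ is required to be the class of~$\x_n^0$.
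\item The step at iteration $t_q$ is set to one whenever $b_q\ne b_{q-1}$.
\end{enumerate}
In a scripted run, block $n$ always lies in the convex hull of a single class. Also, $\ell(\x_n)$ is constant along every segment on which line search is performed. By~\eqref{eq:xi}, changing $\xi$ only adds a multiple of $\ell(\x_n)$ to $f$. This affects none of the oracle calls or line searches in the run. Its final iterate $\tilde\x$ is therefore free of $\xi$, and Lemma~\ref{lem:double} applies with $\z=\nabla_n\varphi(\tilde\x)$.

There are at most $\frac32\cdot3^k$ scripts. Averaging over the batches gives $\E[3^k]=(1+2\alpha)^{T_0}\le1.01\Lambda^{10}$. Now sum over scripts, forms, and blocks. Except with probability $137\kappa^2\tau\Lambda^{10}\le2\kappa/\Lambda$, it holds that
\begin{equation}\label{eq:script}
M_\ell(\nabla_nf(\tilde\x))>\tau
\end{equation}
for every block $n$, every form flat for $n$, and every script.

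\emph{Step 4: Conclusion.} Let $\bc$ be regular, and suppose that none of the excluded events occurs. Their total probability is at most $12\kappa/\Lambda$. Fix $n\in\cT$ and a flat form $\ell$. Let $b_0$ be the class of $\x_n^0$, and $b_q$ the class of $\s_n(\x^{t_q})$ in the actual run.

By induction on $r$, the actual run agrees up to iterate $t_r$ with the scripted run of $(b_0,\ldots,b_{r-1})$. Indeed, restricting the oracle to the class of its own output does not change that output, which settles $r=1$. Given agreement up to $t_r$, the block $\x_n^{t_r}$ lies in the convex hull of class $b_{r-1}$. If $b_r\ne b_{r-1}$, then~\eqref{eq:script} gives $g_n(\x^{t_r})>\tau$, and~\eqref{eq:unit} forces the unit step that the script prescribes. In either case, block $n$ lies in the convex hull of class $b_r$ after the update. Hence, for every flat form, $\x_n^{T_0}$ lies in the convex hull of a single class.

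Let $t\in[T_0,T_1)$ be the first time from $T_0$ on at which $n$ is sampled, so that $\x_n^t=\x_n^{T_0}$. If the class just found is that of $\bu_n$ for every flat form, then $\x_n^t\in[\bu_n,\bv_n]$ by~\eqref{eq:flat}. Otherwise, $\x_n^t$ is a convex combination of vertices other than $\bu_n$ and $\bv_n$. Then (p3) and~\eqref{eq:close} give $g_n(\x^t)>\Lambda^{-2}>\tau$, and~\eqref{eq:unit} gives $\gamma_t=1$. In both cases, \eqref{eq:close} shows that block $n$ lies in $[\bu_n,\bv_n]$ from iterate $t+1$ on. Thus, $\x^{T_1}$ is clean, and so is $\x^T$.

\subsection{Proof of Lemma~\ref{lem:zigzag}}\label{app:zigzag}
With $e(\x):=\langle\nabla q(\x^*),\x-\x^*\rangle\ge0$, the error is
\[
h_t:=q(\x^t)-q(\x^*)=e(\x^t)+a(\one^\top\x^t-\one^\top\x^*)^2.
\]
No vertex is optimal, and $h_t\to0$~\cite{jaggi}. Hence, there is a last iteration $t_0$ at which $\x^t$ is a vertex. It follows that $\gamma_{t_0}>0$, and that $\gamma_t<1$ for all $t\ge t_0$. The hypothesis on the oracle gives $e(\x^{t_0+1})>0$. Since $e(\x^{t+1})\ge(1-\gamma_t)e(\x^t)$, this quantity remains positive.

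For $t\ge t_0$, the step is an unconstrained minimizer of a quadratic, so $h_t-h_{t+1}=a\gamma_t^2(\one^\top\s^t-\one^\top\x^t)^2$, where $\s^t$ is the oracle output. Here, $\one^\top\s^t$ is an integer, while $\one^\top\x^t$ tends to a non-integer. Thus, $h_t-h_{t+1}\ge a'\gamma_t^2$ for some $a'>0$ and all large $t$. If $th_t\to0$, the Cauchy--Schwarz inequality would give
\[
\sum_{k=t}^{2t-1}\gamma_k\le\sqrt{th_t/a'}\to0.
\]
Then $e(\x^{2t})\ge e(\x^t)/2$ for all large $t$, and $t\,e(\x^t)$ would stay bounded away from zero along a doubling sequence. Since $h_t\ge e(\x^t)$, this is a contradiction.

\begin{thebibliography}{99}
\bibitem{fw} M. Frank and P. Wolfe, ``An algorithm for quadratic programming,'' \emph{Naval Res. Logist. Quart.}, vol.~3, 1956.
\bibitem{jaggi} M. Jaggi, ``Revisiting Frank-Wolfe: Projection-free sparse convex optimization,'' in \emph{Proc. ICML}, 2013.
\bibitem{bcfw} S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher, ``Block-coordinate Frank-Wolfe optimization for structural SVMs,'' in \emph{Proc. ICML}, 2013.
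\bibitem{wang} Y.-X. Wang, V. Sadhanala, W. Dai, W. Neiswanger, S. Sra, and E. Xing, ``Parallel and distributed block-coordinate Frank-Wolfe algorithms,'' in \emph{Proc. ICML}, 2016.
\bibitem{zwrg} L. Zhang, G. Wang, D. Romero, and G. B. Giannakis, ``Randomized block Frank-Wolfe for convergent large-scale learning,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017; arXiv:1612.08461.
\bibitem{ev} L. Zhang, V. Kekatos, and G. B. Giannakis, ``Scalable electric vehicle charging protocols,'' \emph{IEEE Trans. Power Syst.}, vol.~32, 2017.
\bibitem{canon} M. D. Canon and C. D. Cullum, ``A tight upper bound on the rate of convergence of the Frank-Wolfe algorithm,'' \emph{SIAM J. Control}, vol.~6, 1968.
\bibitem{wolfe} P. Wolfe, ``Convergence theory in nonlinear programming,'' in \emph{Integer and Nonlinear Programming}, J. Abadie, Ed. North-Holland, 1970.
\bibitem{guelat} J. Gu\'elat and P. Marcotte, ``Some comments on Wolfe's `away step','' \emph{Math. Program.}, vol.~35, 1986.
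\bibitem{lj15} S. Lacoste-Julien and M. Jaggi, ``On the global linear convergence of Frank-Wolfe optimization variants,'' in \emph{Proc. NIPS}, 2015.
\bibitem{osokin} A. Osokin, J.-B. Alayrac, I. Lukasewitz, P. K. Dokania, and S. Lacoste-Julien, ``Minding the gaps for block Frank-Wolfe optimization of structured SVMs,'' in \emph{Proc. ICML}, 2016.
\bibitem{bomze} I. M. Bomze, F. Rinaldi, and D. Zeffiro, ``Projection free methods on product domains,'' arXiv:2302.04839.
\bibitem{bach} F. Bach, ``On the effectiveness of Richardson extrapolation in data science,'' \emph{SIAM J. Math. Data Sci.}, vol.~3, 2021.
\bibitem{wirth} E. Wirth, J. Pe\~na, and S. Pokutta, ``Accelerated affine-invariant convergence rates of the Frank-Wolfe algorithm with open-loop step-sizes,'' arXiv:2310.04096.
\bibitem{harks} T. Harks, ``Last-iterate convergence of Frank--Wolfe for nonlinear variational inequalities on polytopes,'' arXiv:2610.17127.
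\bibitem{hdgeom} ``High-dimensional geometry and smoothed complexity of Frank--Wolfe dynamics,'' arXiv:2612.49211.
\bibitem{luotseng} Z.-Q. Luo and P. Tseng, ``On the convergence of the coordinate descent method for convex differentiable minimization,'' \emph{J. Optim. Theory Appl.}, vol.~72, 1992.
\bibitem{st} D. A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol.~51, 2004.
\bibitem{bv} R. Beier and B. V\"ocking, ``Typical properties of winners and losers in discrete optimization,'' \emph{SIAM J. Comput.}, vol.~35, 2006.
\bibitem{sdca} S. Shalev-Shwartz and T. Zhang, ``Stochastic dual coordinate ascent methods for regularized loss minimization,'' \emph{J. Mach. Learn. Res.}, vol.~14, 2013.
\bibitem{bonnans} J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, ``Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution,'' \emph{SIAM J. Optim.}, vol.~33, 2023.
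\bibitem{dubois} B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret, and F. Bach, ``Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints,'' arXiv:2602.06637.
\bibitem{mvv} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, vol.~7, 1987.
\bibitem{be} O. Bousquet and A. Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, vol.~2, 2002.
\bibitem{bdl} J. Bolte, A. Daniilidis, and A. S. Lewis, ``Generic optimality conditions for semialgebraic convex programs,'' \emph{Math. Oper. Res.}, vol.~36, 2011.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, ``Generalization in adaptive data analysis and holdout reuse,'' in \emph{Proc. NIPS}, 2015.
\end{thebibliography}

\end{document}
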